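\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Efficiency for the Targeted Estimator of Sampling Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A confidence interval for a causal effect is only as reliable as the variance estimate behind it. Ji, van der Laan and Hubbard treated the variance of the efficient influence function (EIF) of the log causal risk ratio as a target parameter. They derived its EIF and showed that a targeted maximum likelihood estimator (TMLE) of it is asymptotically efficient. Their argument splits the variance into seven functionals to find the EIF, and into five to study the remainder. In this paper, we replace both calculations with one identity. We write the EIF as the centered square of the original influence function plus two corrections, and obtain its exact remainder from $x^2-y^2=(x-y)^2+2y(x-y)$. The EIF theorem and the efficiency theorem then follow in a few lines each, with no uniform lower bound on the propensity score. The proof also restores a term missing from the stated formula for the EIF. This correction does not change the equation that the TMLE solves.
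\end{abstract}

\section{Introduction}\label{sec:intro}

Efficient estimators of causal effects, such as augmented inverse probability weighting \cite{RRZ} and the targeted maximum likelihood estimator (TMLE) \cite{vdLR}, are usually reported with a standard error based on the sample variance of the estimated efficient influence function (EIF). This standard error can be too small when some treatment probabilities are near zero. Tran et al.\ \cite{Tran} therefore estimated the variance of the EIF directly. Coyle and van der Laan \cite{Coyle} found the EIF of this variance for a treatment-specific mean and built an iterative TMLE on it. In related work on randomized trials, Li et al.\ \cite{Li} estimated ratios of asymptotic variances efficiently from mean squared residuals.

Ji et al.\ \cite{JLH} considered the variance of the EIF of the log causal risk ratio, log(CRR), and targeted it along a universal least favorable submodel \cite{vdLG}. Their Theorem~1 gives the EIF of this variance, and their Theorem~2 states that the TMLE is asymptotically efficient. We know of no other proof of these results. Nearly all of the work lies in identifying the EIF and computing its second-order remainder.

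In this paper, we do both with a single short calculation, which keeps the variance in the form of a mean square. We prove the efficiency theorem under its original three conditions, and we identify the EIF at every distribution where one exists. The formula displayed in Theorem~1 of \cite{JLH} omits a function of the covariates. We prove the corrected formula and show by example that the correction is needed.

Several of the ideas are borrowed. Newey \cite{Newey} showed that an influence function consists of a leading term and a correction for each nuisance, and that a nuisance which optimizes the criterion needs no correction. This principle suggests the form of our answer. Reading an EIF off an expansion with a quadratic remainder is standard; see Kennedy et al.\ \cite[Lemma~2]{KBW}. The final passage from the three conditions to asymptotic linearity is the usual TMLE argument \cite{vdLR}, as it is in \cite{JLH}. Our contribution is the representation in Equation~\ref{eq:G} and the exact remainder in Lemma~\ref{lem:R}.

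\subsection{Organization of the paper}

Section~\ref{sec:target} fixes the model and the target parameter. Section~\ref{sec:est} reviews the existing derivation and states the results. Section~\ref{sec:example} gives the example, and Section~\ref{sec:disc} discusses the form of the EIF. Appendices~\ref{app:A}--\ref{app:C} contain the complete proofs, which use no result of \cite{JLH} or \cite{Coyle}.

\section{Definition of data and statistical estimand}\label{sec:target}

\subsection{Data and Notation}

The data are $n$ independent draws of $O=(W,A,Y)$ from $P_0$, where $W$ is a covariate vector and the treatment $A$ and outcome $Y$ take values in $\{0,1\}$. We write $P_n$ for the empirical distribution and $Pf=\int f\,dP$. A distribution $P$ is specified by the law of $W$ and the functions
\[
g_a(W)=P(A=a\mid W),\qquad q_a(W)=P(Y=1\mid A=a,W),
\]
which we take to be defined at every covariate value. The index $a\in\{0,1\}$ denotes a treatment arm, so $g_0$ and $q_0$ refer to the untreated arm. Put
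\[
I_a=\mathbb{I}(A=a),\qquad \psi_a=Pq_a,\qquad v_a=\frac{q_a(1-q_a)}{g_a}.
\]
The nonparametric model $\mathcal M$ consists of all $P$ with $g_a>0$, $\psi_a>0$ and $Pv_a<\infty$ in both arms. These conditions say only that the target parameter below is defined and finite.

We use the standard paths $dP^t=(1+ts)\,dP$, where the score $s$ is bounded and $Ps=0$. These scores are dense in the space $L^2_0(P)$ of mean-zero square-integrable functions. The EIF of a parameter at $P$, if it exists, is therefore the unique $G\in L^2_0(P)$ such that the derivative of the parameter at $t=0$ equals $P(Gs)$ along every such path. If one asks for differentiability along a larger family of paths, the EIF in that sense must be the same function.

\subsection{Target Parameter}

The statistical parameter corresponding to log(CRR) is $\log\psi_1-\log\psi_0$. Its EIF is
\begin{equation}\label{eq:D}
D=\sum_a c_a\phi_a,\qquad\text{where}\quad c_a=\frac{2a-1}{\psi_a},\quad \phi_a=U_a+q_a,\quad U_a=\frac{I_a}{g_a}(Y-q_a).
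\end{equation}
With $b=\sum_a c_aq_a$, the target parameter is
\begin{equation}\label{eq:Sigma}
\Sigma^2(P)=PD^2=P\Big(\sum_a c_a^2v_a+b^2\Big),
\end{equation}
and $\Sigma^2_0=\Sigma^2(P_0)$. We have $\Sigma^2(P)=k_0+k_1$, where the contribution of arm $a$ is
\begin{equation}\label{eq:k}
k_a=c_aP(D\phi_a)=P\big(c_a^2v_a+c_aq_ab\big).
\end{equation}
Equations~\ref{eq:Sigma} and~\ref{eq:k} are verified in Appendix~\ref{app:A}.

\section{Estimation}\label{sec:est}

\subsection{Review of the existing derivation}

Appendix~B of \cite{JLH} writes $\Sigma^2$ as a rational function of seven functionals and applies the delta method. The influence functions of the components come from a calculation for discrete data, which is not displayed. Appendix~C of \cite{JLH} studies the remainder through a different decomposition, into five functionals. It combines a multivariate Taylor expansion, the EIF from \cite{Coyle}, a rearrangement of eight terms for the variance in one arm, and a separate calculation for the covariance between arms. Lemma~\ref{lem:R} in Appendix~\ref{app:B} takes the place of all these steps.

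\subsection{Targeted maximum likelihood estimator}

\subsubsection{EIF}

For $P\in\mathcal M$, define
\begin{equation}\label{eq:G}
G_P=D^2-\Sigma^2(P)-2\sum_a\left\{c_a^2v_a\Big(\frac{I_a}{g_a}-1\Big)+k_a\Big(\frac{\phi_a}{\psi_a}-1\Big)\right\}.
\end{equation}
The two terms in braces correct for the dependence of $D$ on $g_a$ and on $\psi_a$.

\begin{theorem}\label{thm:EIF}
For every $P\in\mathcal M$, the function $G_P$ is $P$-integrable with mean zero, and along every path with bounded score $s$,
\begin{equation}\label{eq:path}
\Sigma^2(P^t)=\Sigma^2(P)+t\,P(G_Ps)+O(t^2).
\end{equation}
Consequently, $\Sigma^2$ has an EIF at $P$ if and only if $PG_P^2<\infty$, and the EIF is then $G_P$.
\end{theorem}

If $g_0$ and $g_1$ are bounded away from zero, then $G_P$ is bounded and the EIF exists. Expanding $D^2$ gives the form used for targeting.

\begin{corollary}\label{cor:clever}
We have $G_P=H_{\bar Q}\,(Y-q_A)+H_g\,(A-g_1)+G_W$, where
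\begin{align*}
H_{\bar Q}&=\sum_a\frac{I_a}{g_a}\left(c_a^2\,\frac{1-2q_a}{g_a}+2c_ab-\frac{2k_a}{\psi_a}\right),
&H_g&=\frac{c_0^2v_0}{g_0}-\frac{c_1^2v_1}{g_1},\\
G_W&=\sum_a c_a^2v_a+b^2-\Sigma^2(P)+m_P,
&m_P&=-2\sum_a k_a\Big(\frac{q_a}{\psi_a}-1\Big).
\end{align*}
\end{corollary}

Both results are proved in Appendix~\ref{app:B}. The three summands are the components of the EIF for $Y$ given $(A,W)$, for $A$ given $W$, and for $W$. The clever covariates $H_{\bar Q}$ and $H_g$ agree with those of \cite{JLH}. The covariate component displayed there lacks $m_P$, although the delta-method formula in their Appendix~B does produce this term. (We read the ratio $q_0/\psi_1$ in their centering constant as a misprint for $q_0/\psi_0$.)

\subsubsection{Asymptotic efficiency}

As in \cite[Equations 7 and 8]{JLH}, a TMLE is a substitution estimator $\Sigma_n^{2,TMLE}=\Sigma^2(P_n^{**})$. Here the fit $P_n^{**}\in\mathcal M$ has the empirical law of $W$ and has been updated so that
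\begin{equation}\label{eq:score}
P_nG_{P_n^{**}}=o_P(n^{-1/2}).
\end{equation}
The update may be iterative or one-step; only Equation~\ref{eq:score} is used. The fitted $\psi_a$ is the sample mean of the fitted $q_a$, so $P_nm_{P_n^{**}}=0$. Equation~\ref{eq:score} is therefore the same with or without the missing term. Define the second-order remainder by
\begin{equation}\label{eq:Rdef}
R(\hat P,P)=\Sigma^2(\hat P)-\Sigma^2(P)+PG_{\hat P}.
\end{equation}

\begin{theorem}\label{thm:eff}
Suppose that $\Sigma^2$ has an EIF at $P_0\in\mathcal M$, and that the TMLE satisfies the following conditions.
\begin{enumerate}
\item Donsker class: $\Pr(G_{P_n^{**}}\in\mathcal F)\to1$ for some $P_0$-Donsker class $\mathcal F$.
\item Remainder: $R(P_n^{**},P_0)=o_P(n^{-1/2})$.
\item Consistency: $P_0(G_{P_n^{**}}-G_{P_0})^2\to0$ in probability.
\end{enumerate}
Then $\Sigma_n^{2,TMLE}$ is asymptotically efficient, with
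\begin{equation}\label{eq:AL}
\Sigma_n^{2,TMLE}-\Sigma_0^2=\frac1n\sum_{i=1}^nG_{P_0}(O_i)+o_P(n^{-1/2}).
\end{equation}
\end{theorem}

Ji et al.\ also discuss $n^{-1/4}$ rates under which the remainder is negligible. The next corollary gives a precise statement of this kind. Hats refer to $P_n^{**}$ and plain symbols to $P_0$.

\begin{corollary}\label{cor:rate}
Suppose that, for some $\epsilon>0$, we have $g_a,\hat g_a\ge\epsilon$ in both arms with probability tending to one. Let $e_n=|\hat q_0-q_0|+|\hat q_1-q_1|+|\hat g_1-g_1|$. If $(P_0e_n^2)^{1/2}$ and $P_ne_n$ are $o_P(n^{-1/4})$, then Conditions 2 and 3 hold.
\end{corollary}

When $e_n$ lies in a Donsker class, $P_ne_n=P_0e_n+O_P(n^{-1/2})$, so only the $L^2(P_0)$ rate has to be checked. Appendix~\ref{app:C} proves Theorem~\ref{thm:eff} and Corollary~\ref{cor:rate}, and recovers the observation of \cite{JLH} that the remainder is not doubly robust.

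\section{Example}\label{sec:example}

We show that $m_P$ cannot be dropped. Let $W\sim\mathrm{Bernoulli}(p)$, $g_0=g_1=1/2$ and $q_0=q_1=1/4+W/2$. Then $v_a=3/8$, $b=0$ and $\psi_a=1/4+p/2$, so
\[
\Sigma^2=\frac{12}{(1+2p)^2},\qquad \frac{d\Sigma^2}{dp}\Big|_{p=1/2}=-6.
\]
The path $p=1/2+t$ has score $s=4W-2$, which is orthogonal to the outcome and treatment components in Corollary~\ref{cor:clever}. Also $G_W-m_P=0$. The formula without $m_P$ would therefore give the derivative $0$. In fact $k_a=3/2$ and $m_P=3-6W$, so $P(G_Ps)=P(m_Ps)=-6$, as required.

\section{Discussion}\label{sec:disc}

Equation~\ref{eq:G} contains no separate correction for the outcome regression. The reason is that, with $g_a$ and $\psi_a$ held at their true values, the true $q_a$ minimize $PD^2$. The lengthy clever covariate $H_{\bar Q}$ appears only when $D^2$ is expanded. It is needed to compute the TMLE, but plays no part in the proof of either theorem.

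The term $m_P$ does not affect the clever covariates or the targeting equation of \cite{JLH}. It does matter for the confidence intervals for $\Sigma_0^2$ suggested there, because their width depends on $P_0G_{P_0}^2$.

\begin{thebibliography}{99}

\bibitem{Coyle} J.~Coyle and M.~J. van der Laan. Targeted bootstrap. In M.~J. van der Laan and S.~Rose, \emph{Targeted Learning in Data Science}. Springer, 2018.

\bibitem{JLH} Y.~Ji, M.~van der Laan and A.~Hubbard. Targeted learning estimation of sampling variance for improved inference. arXiv:2505.10624, version of May 2025.

\bibitem{KBW} E.~H. Kennedy, S.~Balakrishnan and L.~Wasserman. Semiparametric counterfactual density estimation. arXiv:2102.12034, 2021.

\bibitem{vdLG} M.~van der Laan and S.~Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{International Journal of Biostatistics} 12 (2016), 351--378.

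\bibitem{vdLR} M.~J. van der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{International Journal of Biostatistics} 2(1), 2006.

\bibitem{Li} X.~Li, S.~Li and A.~Luedtke. Estimating the efficiency gain of covariate-adjusted analyses in future clinical trials using external data. arXiv:2104.14752, 2021.

\bibitem{Newey} W.~K. Newey. The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62 (1994), 1349--1382.

\bibitem{RRZ} J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89 (1994), 846--866.

\bibitem{Tran} L.~Tran, M.~Petersen, J.~Schwab and M.~J. van der Laan. Robust variance estimation and inference for causal effect estimation. \emph{Journal of Causal Inference} 11, 2023. arXiv:1810.03030.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

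\end{thebibliography}

\appendix

\section{Derivation of the target parameter}\label{app:A}

Under $P$, the definition of $U_a$ gives $\E(U_a\mid A,W)=0$, $\E(U_a^2\mid W)=v_a$ and $U_0U_1=0$. Since $D=\sum_ac_aU_a+b$, it follows that $D\in L^2(P)$ and
\begin{equation}\label{eq:moments}
\E(D\mid A,W)=b,\qquad \E(DU_a\mid W)=c_av_a.
\end{equation}
Thus $\E(D\phi_a\mid W)=c_av_a+q_ab$, which gives Equation~\ref{eq:k}. Summing that equation over $a$ gives Equation~\ref{eq:Sigma}.

\section{Derivation of the EIF}\label{app:B}

\subsection{The exact remainder}

Let $\hat P,P\in\mathcal M$, and mark the quantities belonging to $\hat P$ with hats. We measure the differences between the two distributions by
\[
r_a=\frac{g_a}{\hat g_a}-1,\qquad d_a=q_a-\hat q_a,\qquad \delta_a=\frac{\psi_a}{\hat\psi_a}-1.
\]
No relation between the two laws of $W$ is assumed.

\begin{lemma}\label{lem:R}
If $r_a$ is bounded and $P(\hat v_a+\hat\phi_a^2)<\infty$ in both arms, then $G_{\hat P}$ is $P$-integrable and
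\begin{equation}\label{eq:R}
\begin{split}
R(\hat P,P)={}&P(\hat D-D)^2+2\sum_a\delta_a(k_a-\hat k_a)\\
&+2\sum_aP\Big[r_a\Big\{\hat c_a(c_av_a-\hat c_a\hat v_a)+d_a\big(\hat c_ab-\hat k_a/\hat\psi_a\big)\Big\}\Big].
\end{split}
\end{equation}
\end{lemma}

Every term on the right contains a product of two differences.

\begin{proof}
The hypotheses and $\E(I_a/\hat g_a\mid W)=1+r_a$ make each term of $G_{\hat P}$ integrable. By Equation~\ref{eq:D},
\[
\hat\phi_a-\phi_a=r_aU_a+\Big(\frac{I_a}{\hat g_a}-1\Big)d_a.
\]
The left side and $r_aU_a$ lie in $L^2(P)$, hence so does the last summand. That summand is a function of $(A,W)$ whose conditional mean given $W$ is $r_ad_a$. So Equation~\ref{eq:moments} gives
\begin{equation}\label{eq:two}
P\hat\phi_a=\psi_a+P(r_ad_a),\qquad P\{D(\hat\phi_a-\phi_a)\}=P\{r_a(c_av_a+bd_a)\}.
\end{equation}
The first of these identities, with Equations~\ref{eq:G} and~\ref{eq:Rdef}, yields
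\[
R(\hat P,P)=P\hat D^2-PD^2-2\sum_a\Big[\delta_a\hat k_a+P\big\{r_a\big(\hat c_a^2\hat v_a+d_a\hat k_a/\hat\psi_a\big)\big\}\Big].
\]
Since $\hat c_a=(1+\delta_a)c_a$, we have $\hat D-D=\sum_a\{\delta_ac_a\phi_a+\hat c_a(\hat\phi_a-\phi_a)\}$. The definition of $k_a$ and the second identity in Equation~\ref{eq:two} then yield
\[
P\{D(\hat D-D)\}=\sum_a\Big[\delta_ak_a+\hat c_aP\{r_a(c_av_a+bd_a)\}\Big].
\]
Combine the last two displays using $\hat D^2-D^2=(\hat D-D)^2+2D(\hat D-D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:EIF}}

Taking $\hat P=P$ in Lemma~\ref{lem:R} shows that $G_P$ is integrable and $PG_P=0$.

Now pass from $P$ to $P^t$, with $t$ small. By Bayes' rule, each of the conditional probabilities $g_a$, $q_a$ and $1-q_a$ is multiplied by a ratio of two conditional means of $1+ts$. This factor is $1+O(t)$, uniformly in $W$. Hence $\psi_a$, $c_a$, $v_a$ and
\[
U_a=\frac{I_a}{g_a}\{Y(1-q_a)-(1-Y)q_a\}
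\]
are also multiplied by factors that are uniformly $1+O(t)$. Because $PU_a^2=Pv_a<\infty$, we find that $P^t\in\mathcal M$, that $D$ changes by $O(t)$ in $L^2(P)$, and that $c_av_a$ changes by $O(t)$ in $L^1(P)$. By Equation~\ref{eq:k}, $k_a$ changes by $O(t)$.

Since $dP^t/dP\le2$, Lemma~\ref{lem:R} applies with $(P,P^t)$ in place of $(\hat P,P)$. For this pair $r_a$, $d_a$ and $\delta_a$ are uniformly $O(t)$, so every term of Equation~\ref{eq:R} is $O(t^2)$. Therefore
\[
\Sigma^2(P^t)-\Sigma^2(P)=P^tG_P-R(P,P^t)=t\,P(G_Ps)+O(t^2).
\]
If $PG_P^2<\infty$, this says that $G_P$ is the EIF. Conversely, if $G$ is an EIF, then $G-G_P$ integrates to zero against constants and against all bounded scores. It does so against every bounded function, so $G=G_P$ almost surely. \qed

\subsection{Proof of Corollary~\ref{cor:clever}}

For binary $Y$ we have $(Y-q_a)^2=q_a(1-q_a)+(1-2q_a)(Y-q_a)$. Together with $U_0U_1=0$, this gives
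\[
D^2=b^2+\sum_a\left\{c_a^2v_a\frac{I_a}{g_a}+\Big(c_a^2\,\frac{1-2q_a}{g_a}+2c_ab\Big)U_a\right\}.
\]
Substitute this and $\phi_a=U_a+q_a$ into Equation~\ref{eq:G}. The multiples of $U_a$ sum to $H_{\bar Q}(Y-q_A)$. What remains is
\[
G_W-\sum_ac_a^2v_a\Big(\frac{I_a}{g_a}-1\Big)=G_W+H_g(A-g_1).
\]
This proves the corollary. To put $H_{\bar Q}$ in the form displayed in \cite{JLH}, factor out $1/\psi_a^2$ and use
\[
\psi_a^2c_ab=q_a-\frac{\psi_aq_{1-a}}{\psi_{1-a}},\qquad
\psi_ak_a=\frac{P(v_a+q_a^2)}{\psi_a}-\frac{P(q_0q_1)}{\psi_{1-a}}.
\]

\section{Proof of Theorem~\ref{thm:eff}}\label{app:C}

We use two textbook facts.
\begin{itemize}
\item If random functions $f_n$ lie in a $P_0$-Donsker class, $f\in L^2(P_0)$, and $P_0(f_n-f)^2\to0$ in probability, then $(P_n-P_0)(f_n-f)=o_P(n^{-1/2})$ \cite[Lemma~19.24]{vdV}. Membership with probability tending to one is enough, since $f_n$ can be redefined on the exceptional event.
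\item If a parameter has an EIF at $P_0$, then an estimator that is asymptotically linear with this influence function is regular and asymptotically efficient \cite[Lemma~25.23]{vdV}.
\end{itemize}
Write $\hat G=G_{P_n^{**}}$ and $G=G_{P_0}$. By Theorem~\ref{thm:EIF}, $G$ is the EIF and $P_0G=0$. Equation~\ref{eq:Rdef} rearranges to
\[
\Sigma_n^{2,TMLE}-\Sigma_0^2-P_nG=(P_n-P_0)(\hat G-G)-P_n\hat G+R(P_n^{**},P_0).
\]
The first term on the right is $o_P(n^{-1/2})$ by Conditions 1 and 3 and the first fact. The second is $o_P(n^{-1/2})$ by Equation~\ref{eq:score}, and the third by Condition 2. This proves Equation~\ref{eq:AL}, and the second fact gives efficiency. \qed

\medskip
The expansion used only that $G\in L^2_0(P_0)$. It therefore also holds if $G_P-m_P$ replaces $G_P$ in both the hypotheses and the conclusion, which is the literal reading of \cite{JLH}. Only $G_{P_0}$, however, is the EIF.

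\subsection{Second-order remainder}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For a fixed bounded function $f$ and any estimate $\hat f$, Chebyshev's inequality gives
\begin{equation}\label{eq:split}
|P_n\hat f-P_0f|\le P_n|\hat f-f|+O_P(n^{-1/2}).
\end{equation}
Taking $f=q_a$ shows that $\hat\psi_a-\psi_a=o_P(n^{-1/4})$. Hence, with probability tending to one, all denominators are bounded away from zero. On that region $c_a$, $v_a$, $b$, $\phi_a$ and $D$ are bounded Lipschitz functions of $(q_0,q_1,g_1,\psi_0,\psi_1)$, uniformly in $(A,Y)$. Equation~\ref{eq:split} with $f=c_a^2v_a+c_aq_ab$ then gives $\hat k_a-k_a=o_P(n^{-1/4})$. By Lemma~\ref{lem:R}, Equation~\ref{eq:G} and $\Sigma^2=k_0+k_1$, there is a constant $C$ such that, with probability tending to one,
\[
|R(P_n^{**},P_0)|+P_0(\hat G-G)^2\le C\Big[P_0e_n^2+\sum_a\big\{(\hat\psi_a-\psi_a)^2+(\hat k_a-k_a)^2\big\}\Big].
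\]
The right side is $o_P(n^{-1/2})$.
\end{proof}

Finally, Lemma~\ref{lem:R} shows that the remainder is not doubly robust, even when $\hat\psi_a=\psi_a$. If the propensity score is also correct, then $r_a=0$ and $R=P(\hat D-D)^2$. If instead the outcome regression is correct, then $\hat v_a=(1+r_a)v_a$ and $\hat D-D=\sum_ac_ar_aU_a$, so $R=-\sum_ac_a^2P(r_a^2v_a)$. Neither expression vanishes in general.

\end{document}
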